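# A Short Proof of the Convergence Rate of Noise Level Estimation by Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Pyatykh, Hesser, and Zheng estimate the variance $\sigma^2$ of signal-independent additive white Gaussian noise from the sample covariance matrix of $N$ image blocks. Their main theorem assumes that the noise-free blocks lie in a subspace of codimension $m\ge1$. It states that, for a fixed block size, each of the $m$ smallest eigenvalues differs from $\sigma^2$ by $O(\sigma^2/\sqrt N)$ in mean, with a constant independent of the signal. We prove this theorem with one orthogonal projection and two direct moment computations. The proof needs no eigenvalue expansion, spectral gap, or moments of the signal. It gives an explicit bound for every $N\ge2$ and covers both independent and overlapping blocks at fixed positions.**

*Index Terms*—**Additive white noise, finite-sample bound, orthogonal projection, principal component analysis.**

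## I. INTRODUCTION

Many image processing algorithms need the noise variance, which often has to be inferred from the noisy image itself. Pyatykh, Hesser, and Zheng [1] obtain it by principal component analysis (PCA) of image blocks. Their method rests on [1, Theorem 1]: if the noise-free blocks lie in a proper subspace, and the noise is white, Gaussian, and independent of the signal, then the smallest sample eigenvalues converge in mean to $\sigma^2$ at the rate $\sigma^2/\sqrt N$. The estimator was studied further in [2] and [3].

The difficulty of the theorem is that its constant must not depend on the signal, although the error of the sample covariance matrix does. Earlier work treats small sample eigenvalues in several ways.

1) *Distribution theory.* Anderson [4] derived their limiting distribution for independent Gaussian observations.

2) *Perturbation of the population covariance matrix.*

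   a) The proof in [1] expands a multiple eigenvalue with a second-order remainder. It separately treats the event that the perturbation is large relative to the spectral gap.

   b) Hu and Wang [5] study the average of the noise eigenvalues for a Gaussian signal, using covariance concentration and the Davis–Kahan theorem. Their deviation bound has a remainder that depends on the gap.

3) *Projection of the data matrix.* Stewart [6] bounded perturbed singular values by splitting the perturbation into its components inside and orthogonal to the column space of the unperturbed matrix. The same splitting underlies the residual variance estimate in linear regression.

We know of no earlier proof of the full theorem other than the one in [1]. The proof given here takes the third route. The projection is Stewart's idea, and our Lemma 1 is a variant of his bound for vanishing singular values. The variance computation in Lemma 2 is the classical one for sample autocovariances of white noise (cf. [7]). Our contribution is to show that these two elementary facts, both proved below, give the whole theorem. The resulting proof:

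1) uses only basic linear algebra and probability, with no division into good and bad events;
2) gives a bound for every $N\ge2$ that is the same for all signals satisfying the subspace assumption;
3) allows the blocks to overlap.

Subsection II-A illustrates the idea, and Subsections II-B–II-D give the model and the theorem. Section III compares the two proofs, Section IV discusses the scope, and Section V concludes. The Appendix contains the complete proof.

## II. METHOD

### A. Idea of the Proof

Take the 1D signal $x_k=A(-1)^k$, a variant of the example in [1]. Add white noise and slide a window of width 2 over the result. Projecting the $N$ windows onto a unit vector $\mathbf v\in\mathbb R^2$ gives a sequence of $N$ numbers. The smallest eigenvalue is the minimum over $\mathbf v$ of the sample variance of this sequence.

1) For $\mathbf v=(1,1)^{\mathrm T}/\sqrt2$, the signal cancels. Hence the minimum is at most the sample variance of pure noise.
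2) For any $\mathbf v$, the signal contributes a multiple of the sequence $(-1)^k$. If we fit and subtract such a multiple together with the mean, the sum of squares can only decrease. This removes the signal completely, however large $A$ is, while the noise loses only two of its $N$ dimensions.

The eigenvalue is thus enclosed between two quantities that are close to $\sigma^2$ and do not involve $A$. The general proof consists of the same two steps.

### B. Image Block Model

Let $\mathbf y=\mathbf x+\mathbf n$ be the observed image, where the noise pixels $\mathbf n(p)$ are independent $\mathcal N(0,\sigma^2)$ variables. The noise-free image $\mathbf x$ is either deterministic, or random and independent of $\mathbf n$.

Fix $N$ distinct positions $p_1,\dots,p_N\in\mathbb Z^2$ of blocks of size $M_1\times M_2$, and let $M=M_1M_2$. Block $k$ consists of the pixels $p_k+a$, where the offset $a$ runs over $\{0,\dots,M_1-1\}\times\{0,\dots,M_2-1\}$. The blocks may overlap. We write the $k$th blocks of the three images as vectors $\mathbf x_k,\mathbf n_k,\mathbf y_k\in\mathbb R^M$.

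### C. Principal Component Analysis

Let $\overline{\mathbf y}$ be the mean of $\mathbf y_1,\dots,\mathbf y_N$, and let $\tilde\lambda_1\ge\dots\ge\tilde\lambda_M$ be the eigenvalues of the sample covariance matrix

$$S=\frac1{N-1}\sum_{k=1}^N(\mathbf y_k-\overline{\mathbf y})(\mathbf y_k-\overline{\mathbf y})^{\mathrm T}.$$

The hypothesis on the signal is the one made in [1].

*Assumption 1:* For a given integer $m$ with $1\le m\le M$, the vectors $\mathbf x_1,\dots,\mathbf x_N$ belong to a subspace $V\subset\mathbb R^M$ of dimension $M-m$.

*Theorem 1:* In the model of Subsection II-B, let Assumption 1 hold. Then, for every $N\ge2$ and every $i=M-m+1,\dots,M$,

$$\mathbf E\big(|\tilde\lambda_i-\sigma^2|\big)\le\frac{\sqrt{M(M+1)N}+M^2+1}{N-1}\,\sigma^2\le2(M+1)^2\frac{\sigma^2}{\sqrt N}.\tag{1}$$

See the Appendix for the proof.

### D. Relation to the Original Statement

Theorem 1 of [1] asserts the bound $C\sigma^2/\sqrt N$ for $N\ge N_0$, where the block size is fixed and $C$ does not depend on the distributions of the signal and the noise. Inequality (1) gives this with $C=2(M+1)^2$ and $N_0=2$.

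The sample in [1] can be read in two ways, and (1) covers both.

1) In [1, Subsection II-B], it consists of all overlapping blocks of one image. In this case, let $p_1,\dots,p_N$ be all admissible positions.
2) In [1, Appendix], the variance formulas treat the blocks as independent copies of a random signal vector plus independent noise. In this case, place the $N$ copies side by side in one image, and let $p_1,\dots,p_N$ be the positions of these disjoint blocks.

By the triangle inequality, (1) also gives

$$\mathbf E\big(\tilde\lambda_{M-m+1}-\tilde\lambda_M\big)\le4(M+1)^2\frac{\sigma^2}{\sqrt N}.$$

This is an explicit form of [1, eq. (3)], which is used there to check Assumption 1.

## III. COMPARISON

Table I lists the ingredients of the two proofs.

TABLE I: INGREDIENTS OF THE TWO PROOFS

| | Proof in [1] | Present proof |
|---|---|---|
| Eigenvalue tools | Weyl's inequality and expansion of a multiple eigenvalue, both referred to textbooks | Rayleigh quotient and a dimension count |
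| Probabilistic tools | Cited variance formula for sample covariances, Chebyshev's inequality, tail integration, Jensen's inequality | Two direct moment computations, Jensen's inequality |
| Events treated separately | Small and large perturbations | None |
| Signal parameters in the estimates | Spectral gap, fourth moments | None |
| Threshold $N_0$ | Depends on the signal | 2 |
| Blocks | Treated as independent | Independent or overlapping |

The saving comes from the choice of what $S$ is compared with. In [1], it is compared with the population covariance matrix. The difference contains signal–signal and signal–noise terms, and the four lemmas of [1] serve to show that these terms affect the smallest eigenvalues only at order $1/N$. Here $S$ is compared with the Gram matrix of the noise. The projection removes the signal before any expectation is taken, so these terms never have to be estimated.

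## IV. DISCUSSION

Two extensions require no new argument. First, $V$ may be an affine subspace. Subtracting one vector from all $\mathbf x_k$ leaves $S$ unchanged, and the proof applies to arbitrary vectors $\mathbf x_k\in V$, whether or not they form an image.

Second, normality enters only through the fourth moment of the noise. Suppose that the noise pixels are independent, with zero mean, variance $\sigma^2$, and fourth moment $\kappa\sigma^4$. Then the variance $2\sigma^4$ in the proof of Lemma 2 becomes $(\kappa-1)\sigma^4$, and the first inequality in (1) holds with $M(M+\kappa-2)$ in place of $M(M+1)$.

The block positions must not depend on the noise. The algorithm in [1] also discards blocks according to their noisy variance. Neither the original theorem nor Theorem 1 covers this selection step.

## V. CONCLUSION

Under Assumption 1 and the white noise model, the smallest sample eigenvalues are bounded above by restricting to directions without signal, and bounded below by projecting the signal out. These two bounds give the theorem of Pyatykh, Hesser, and Zheng for every $N\ge2$, with an explicit constant that depends only on the block size.

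## APPENDIX
## PROOF OF THEOREM 1

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a unit vector $\mathbf v$, the Cauchy–Schwarz inequality gives $\|A\mathbf v\|\le\|A\|$ and, for square $A$, $|\mathbf v^{\mathrm T}A\mathbf v|\le\|A\|$.

Since $\mathbf n$ is independent of $\mathbf x$ and the bounds in (1) do not involve $\mathbf x$, we may condition on $\mathbf x$ and regard it as fixed.

Let $X$, $Z$, and $Y=X+Z$ be the $N\times M$ matrices with rows $\mathbf x_k^{\mathrm T}$, $\mathbf n_k^{\mathrm T}$, and $\mathbf y_k^{\mathrm T}$. Let $L\subset\mathbb R^N$ be the span of $\mathbf 1=(1,\dots,1)^{\mathrm T}$ and the columns of $X$, and let $P$ be the orthogonal projector onto $L$. Then $P$ is not random, and by Assumption 1

$$\operatorname{tr}P=\dim L\le1+\operatorname{rank}X\le M.\tag{2}$$

Finally, let $D=Z^{\mathrm T}Z-N\sigma^2I$, so that every unit vector $\mathbf v\in\mathbb R^M$ satisfies

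$$\big|\,\|Z\mathbf v\|^2-N\sigma^2\big|=|\mathbf v^{\mathrm T}D\mathbf v|\le\|D\|.\tag{3}$$

*Lemma 1:* Under Assumption 1, for $i=M-m+1,\dots,M$,

$$N\sigma^2-\|D\|-\|PZ\|^2\le(N-1)\tilde\lambda_i\le N\sigma^2+\|D\|.\tag{4}$$

*Proof:* The mean minimizes the sum of squared deviations, so

$$(N-1)\,\mathbf v^{\mathrm T}S\mathbf v=\min_{c\in\mathbb R}\|Z\mathbf v+X\mathbf v-c\mathbf 1\|^2.\tag{5}$$

For the lower bound, let $\mathbf v$ be a unit eigenvector for $\tilde\lambda_i$. Since $X\mathbf v-c\mathbf 1\in L$, the right side of (5) is at least the squared distance from $Z\mathbf v$ to $L$. By (3),

$$(N-1)\tilde\lambda_i\ge\|Z\mathbf v\|^2-\|PZ\mathbf v\|^2\ge N\sigma^2-\|D\|-\|PZ\|^2.$$

For the upper bound, consider the span of orthonormal eigenvectors for $\tilde\lambda_1,\dots,\tilde\lambda_i$. Its dimension $i$ exceeds $\dim V$, so it contains a unit vector $\mathbf v$ orthogonal to $V$. Then $\tilde\lambda_i\le\mathbf v^{\mathrm T}S\mathbf v$ and $X\mathbf v=0$. Taking $c=0$ in (5) and using (3),

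$$(N-1)\tilde\lambda_i\le\|Z\mathbf v\|^2\le N\sigma^2+\|D\|.\qquad\blacksquare$$

*Lemma 2:* Under the hypotheses of Theorem 1,

$$\mathbf E\big(\|PZ\|^2\big)\le M^2\sigma^2,\qquad\mathbf E\big(\|D\|^2\big)=M(M+1)N\sigma^4.\tag{6}$$

*Proof:* Each column $\mathbf z$ of $Z$ consists of $N$ distinct noise pixels. Hence $\mathbf E(\mathbf z\mathbf z^{\mathrm T})=\sigma^2I$ and $\mathbf E(\|P\mathbf z\|^2)=\sigma^2\operatorname{tr}P$. Summing over the $M$ columns and using (2) gives the first claim.

For the second claim, index the entries of $D$ by offsets $a,b$. A diagonal entry

$$D_{aa}=\sum_{k=1}^N\big(\mathbf n(p_k+a)^2-\sigma^2\big)$$

is a sum of independent centered terms of variance $2\sigma^4$, so $\mathbf E(D_{aa}^2)=2N\sigma^4$. For $a\ne b$, each term of

$$D_{ab}=\sum_{k=1}^N\mathbf n(p_k+a)\,\mathbf n(p_k+b)$$

has second moment $\sigma^4$. The pixel pairs $\{p_k+a,\,p_k+b\}$ are distinct for different $k$, because their midpoints are distinct. In the product of two different terms, some noise pixel therefore occurs exactly once, and the product has zero mean. Thus $\mathbf E(D_{ab}^2)=N\sigma^4$. Summing over all entries gives $\big(2M+M(M-1)\big)N\sigma^4=M(M+1)N\sigma^4$. ∎

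*Proof of Theorem 1:* Subtracting $(N-1)\sigma^2$ from (4) gives

$$(N-1)\,|\tilde\lambda_i-\sigma^2|\le\|D\|+\|PZ\|^2+\sigma^2.$$

Take expectations, and apply $\mathbf E(\|D\|)\le\sqrt{\mathbf E(\|D\|^2)}$ and (6). This yields the first inequality in (1). The second follows from $N-1\ge N/2$ and

$$\sqrt{M(M+1)N}+M^2+1\le(2M+M^2+1)\sqrt N=(M+1)^2\sqrt N.\qquad\blacksquare$$
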